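\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\eb}{\epsilon^{BEC}}

\begin{document}

\title{Min-Sum Decoding Performance Bounds for LDPC Codes\\
Beyond the Union Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Min-sum (MS) decoding of low-density parity-check (LDPC) ensembles on
memoryless binary-input output-symmetric (MBIOS) channels is studied
in the limit of infinite codeword length. For irregular ensembles with
all degrees at least two and some check degree above two, we derive a
recursive upper bound on the bit error probability that is strictly
smaller than the known union bound after every iteration. On the
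binary erasure channel (BEC) it equals the erasure probability. For
$(d+1,k+1)$-regular ensembles with $2\le d\le k$, we study the largest
value $D^*$ such that MS decoding succeeds on every MBIOS channel with
Bhattacharyya parameter below $D^*$. The union bound gives $kD^*\ge1$.
We prove that $kD^*=\frac12\ln K+\ln\ln K-\ln\ln\ln K+O(1)$, where
$K=\max\{16,d/\ln k\}$ and the error is bounded by an absolute
constant. Consequently, when the degrees grow at a fixed design rate,
$D^*$ is asymptotically one half of the BEC threshold, while
sum-product decoding is known to attain the whole BEC threshold. We
also prove that $kD^*\to2$ when $d\to\infty$ and $d/\ln k\to0$.
\end{abstract}

\section{Introduction}
\label{intro}

The iterative decoding performance of Gallager's low-density
parity-check (LDPC) codes~\cite{Ga62} is described, for long codes, by
the density evolution (DE) method of~\cite{RiUr01}. DE applies to any
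memoryless binary-input output-symmetric (MBIOS) channel, but it
tracks a whole distribution and has to be run again for each channel.
It is therefore useful to have guarantees that depend on the channel
only through a simple quantity, such as its Bhattacharyya parameter
$D$ or its uncoded bit error probability $P_0$.

For sum-product (SP) decoding, the best guarantee in terms of $D$ is
known. Let $\eb$ be the threshold of the ensemble on the binary
erasure channel (BEC). SP decoding succeeds on every MBIOS channel
with $D<\eb$~\cite{KhMc02}, and it fails on every MBIOS channel with
$2P_0>\eb$~\cite[Sec.~4]{HsAn06}. It was recently shown
in~\cite{HaKuMoUr26} that, for a given $D$, the BEC also maximizes the
optimal block error probability of every binary linear code.

Less is known for min-sum (MS) decoding. A union bound over the
minimal codewords of a tree code, due to Wiberg~\cite{Wi96} (see
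also~\cite{KoVo06}), shows that a regular ensemble of check degree
$k+1$ is decoded when $D<1/k$. In~\cite[Sec.~3]{HsAn06}, Hsu and
Anastasopoulos obtain this bound as a recursion for irregular
ensembles, extending to MS decoding an SP result of~\cite{LeTrZiCo05}.
The recursion amounts to adding exponential moments at each check
node. The same estimate underlies the stability condition
of~\cite{BhRaUr07} and is used for polar codes in~\cite{ChTaSh25}. In
work on linear programming decoding, the authors
of~\cite{ArDaSt09,HaEv11} obtain larger thresholds for specific
channels. They replace the check node output by the minimum of its
inputs, evaluate an exponential moment of the first iterations with an
optimized exponent, and apply the additive estimate afterwards. We
borrow the last two of these ideas. To our knowledge, $D<1/k$ has
remained the best MS guarantee that holds for all channels with a
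given $D$.

In this paper, we first improve the MS recursion of~\cite{HsAn06}. For
irregular ensembles with all degrees at least two and some check
degree above two, our recursion is strictly smaller after every
iteration, and it reduces to DE on the BEC. The main tool is a check
node inequality that uses the symmetry of the channel. For example,
the guaranteed range of $D$ grows from $0.2$ to $0.24$ for the $(3,6)$
ensemble, and from $1/9$ to $0.157$ for the $(5,10)$ ensemble.

We then ask how far any such bound can go. For all $(d+1,k+1)$-regular
ensembles with $2\le d\le k$, we determine the best possible
replacement for the constant $1$ in the condition $kD<1$, up to an
additive absolute constant. At a fixed design rate it grows like
$\frac12\ln d$, so the union bound loses an unbounded factor. Since
$k\eb$ grows like $\ln d$, the result also shows that the guarantee
of~\cite{KhMc02} is false for MS decoding, asymptotically by a factor
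of exactly two. All results concern the plain MS decoder, without
scaling or offsets, and the codeword length goes to infinity before
the number of iterations does.

Section~\ref{prelim} fixes the notation and recalls the union bound.
The new recursions are derived in Section~\ref{bounds}, and the
worst-case threshold is analyzed in Section~\ref{threshold}.
Section~\ref{conclusion} concludes the paper.

\section{Preliminaries}
\label{prelim}

Consider an MBIOS channel $f(y|x)$, and assume without loss of
generality that the all-zero codeword is sent. MS decisions do not
change when all channel messages are multiplied by a positive
constant, so we work with half the log-likelihood ratio,
\[
L\triangleq\tfrac12\ln\frac{f(Y|0)}{f(Y|1)}\in(-\infty,\infty].
\]
The symmetry of the channel says that
\begin{equation}\label{sym}
\Pr\bigl(L=-h\bigm||L|=h\bigr)=\frac1{1+e^{2h}},\qquad h>0.
\end{equation}
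Conversely, every distribution satisfying~\eqref{sym} comes from an
MBIOS channel, so a channel can be specified by the distribution of
$|L|$. We have
\[
D=E[e^{-L}]=E[\sech|L|],\qquad 2P_0=E[1-\tanh|L|]\le D.
\]
We exclude the trivial cases $D=0$ and $D=1$. For $u\ge0$, let
\[
A(u)\triangleq\Pr(L>u),\quad B(u)\triangleq\Pr(L<-u),\quad
T\triangleq A+B,\quad S\triangleq A-B.
\]
Since $S(u)=E[\tanh|L|;|L|>u]$, all four functions are nonnegative and
nonincreasing. Put $\epsilon\triangleq D/2+P_0$, which lies in
$[D/2,D]$. By~\eqref{sym}, both $E[e^{-L};L>0]$ and $E[e^{-L};L<0]$
equal $(D-\Pr(L=0))/2$. Hence $E[\min\{1,e^{-L}\}]=\epsilon$, and
\begin{equation}\label{AB}
\int_0^\infty e^{-u}A(u)\,du=1-\epsilon,\qquad
\int_0^\infty e^{u}B(u)\,du=E[(e^{-L}-1)^+]=D-\epsilon.
\end{equation}
Integrals without limits are over $u\in[0,\infty)$. We will also use
the identity
\begin{equation}\label{tails}
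E[e^{-sX}]=1-s\int e^{-su}\Pr(X>u)\,du+s\int e^{su}\Pr(X<-u)\,du,
\qquad s>0,
\end{equation}
and the inequality $1-x\ge e^{-x-x^2}$ for $0\le x\le1/2$.

Let the polynomials $\lambda(x)=\sum_{i\ge2}\lambda_ix^{i-1}$ and
$\rho(x)=\sum_{i\ge2}\rho_ix^{i-1}$ be the edge-perspective degree
distributions. By~\cite{RiUr01}, the messages of any fixed iteration
are asymptotically distributed as on a tree. Under MS decoding, the
check node messages $C_l$ and variable node messages $M_l$ are thus
given by $C_0=0$ and
\[
M_l=L+\sum_{i=1}^{d}C_l^{(i)},\qquad
C_{l+1}=\Bigl(\prod_{i=1}^{k}\sgn M_l^{(i)}\Bigr)
\min_{1\le i\le k}|M_l^{(i)}|.
\]
Here superscripts denote independent copies, $L$ is independent of the
incoming messages, and the degrees $d+1$ and $k+1$ are drawn
independently according to $\lambda$ and $\rho$. In the
$(d+1,k+1)$-regular ensemble they are fixed. As in~\cite{HsAn06}, the
bit error probability is that of the root of the tree,
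$P_l^{MS}\triangleq\Pr(M_l<0)+\frac12\Pr(M_l=0)$. We say that decoding
\emph{succeeds} if $P_l^{MS}\to0$, and that it \emph{fails} otherwise.
Upper bounds on $P_l^{MS}$ also hold for SP decoding, which is bitwise
optimal on a tree.

The output of a check node is never below its smallest input. This is
clear for a nonnegative output, and a negative output requires a
negative input of at least the same magnitude. Therefore
\begin{equation}\label{max}
e^{-sC_{l+1}}\le\max_i e^{-sM_l^{(i)}}.
\end{equation}
For $0<s\le1$, Jensen's inequality gives $E[e^{-sL}]\le D^s$. Bounding
the maximum by the sum, we obtain
\begin{equation}\label{add}
P_l^{MS}\le E[e^{-sM_l}]\le D^s\lambda\bigl(E[e^{-sC_l}]\bigr),\qquad
E[e^{-sC_{l+1}}]\le\rho'(1)E[e^{-sM_l}].
\end{equation}
With $s=1$ this yields the union bound
\begin{equation}\label{union}
P_l^{MS}\le\bar z_l,\qquad \bar z_0=D,\quad
\bar z_l=D\lambda(\rho'(1)\bar z_{l-1}).
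\end{equation}
The recursion printed in~\cite{HsAn06} lacks the leading factor $D$.
We compare our results with the stronger form~\eqref{union}. For a
regular ensemble, \eqref{add} and induction show that $E[e^{-sC_l}]$
decreases at least geometrically, and hence that decoding succeeds, if
\begin{equation}\label{success}
kD^s\bigl(E[e^{-sC_1}]\bigr)^{d-1}<1\quad\text{for some }s\in(0,1].
\end{equation}

\section{Min-Sum Error Probability Analysis}
\label{bounds}

The union bound charges $kD$ to a check node with $k$ channel inputs.
We begin by lowering this charge. Define
\[
\psi_k(D)\triangleq
\begin{cases}
1-\bigl(1-\frac D2\bigr)^{k-1}\bigl(1-\frac{(k+1)D}2\bigr),
 &(k+1)D\le2,\\[3pt]
\frac{(k+1)D}2,&(k+1)D\ge2.
\end{cases}
\]
This function is continuous and increasing in $D$. Its first branch
equals $1-(1-\frac D2)^k+\frac{kD}2(1-\frac D2)^{k-1}$. It follows
that $(k+1)D/2\le\psi_k(D)\le kD$, and that the second inequality is
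strict for $k\ge2$.

\begin{lemma}\label{first}
The output $C$ of a check node whose inputs are $k\ge1$ independent
copies of $L$ satisfies $E[e^{-C}]\le\psi_k(D)$.
\end{lemma}
\begin{proof}
Let $G(u)=E[e^{-L};L>u]$ and $\xi=G/A$, with $\xi=0$ where $A=0$. The
function $\xi(u)=E[e^{-L}\mid L>u]$ is nonincreasing. Moreover,
$G(0)\le D/2$ and $1-A(0)\le E[e^{-L};L\le0]=D-G(0)$. Thus
\[
\xi(u)\le\frac{G(0)}{1-D+G(0)}\le\gamma\triangleq\frac{D/2}{1-D/2}.
\]
Let $F\ge0$ be bounded and nonincreasing. Pairing $u$ with $h-u$ shows
that $\int_0^he^{u-h}F\,du\le\int_0^he^{-u}F\,du$. Since
$B(u)=E[e^{-2L};L>u]$ by~\eqref{sym}, we get
\begin{equation}\label{rearr}
\int e^uBF\,du
=E\Bigl[e^{-L}\int_0^Le^{u-L}F\,du;\,0<L<\infty\Bigr]
\le\int e^{-u}\xi AF\,du.
\end{equation}
Counting the negative inputs gives
\[
\Pr(C>u)=\sum_{j\text{ even}}\binom kjB^jA^{k-j},\qquad
\Pr(C<-u)=\sum_{j\text{ even},\,j<k}\binom k{j+1}B^{j+1}A^{k-j-1}.
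\]
Apply~\eqref{rearr} to each term of the second sum, with
$F=B^jA^{k-j-1}$, and use $\binom k{j+1}\le k\binom kj$.
Then~\eqref{tails} yields
\begin{equation}\label{key}
1-E[e^{-C}]\ge\int e^{-u}(1-k\xi)\Pr(C>u)\,du.
\end{equation}

Suppose that $(k+1)D\ge2$, i.e., $k\gamma\ge1$. Since
$\Pr(C>u)=(T^k+S^k)/2\le A$, it follows from~\eqref{AB} and
$\epsilon\ge D/2$ that the right hand side of~\eqref{key} is at least
$-(k\gamma-1)(1-D/2)=1-(k+1)D/2$.

Suppose instead that $k\gamma\le1$. Define $\alpha$ by
$1-\alpha\gamma=(1-k\gamma)^{1/k}$. Then $\alpha\ge1$ by Bernoulli's
inequality, and concavity gives
$(1-k\xi)^{1/k}\ge1-\alpha\xi\ge0$ for $0\le\xi\le\gamma$. Also,
$\int e^{-u}G\,du=G(0)-B(0)=D-\epsilon$. Using $\Pr(C>u)\ge A^k$ and
Jensen's inequality, we obtain
\[
1-E[e^{-C}]\ge\int e^{-u}(A-\alpha G)^k\,du
\ge\bigl(1-\epsilon-\alpha(D-\epsilon)\bigr)^k.
\]
The last base is nondecreasing in $\epsilon$, and at $\epsilon=D/2$ it
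equals $(1-D/2)(1-\alpha\gamma)\ge0$. Its $k$th power is therefore at
least $(1-D/2)^k(1-k\gamma)=1-\psi_k(D)$.
\end{proof}

The messages of later iterations need not satisfy~\eqref{sym}, so
Lemma~\ref{first} cannot be iterated. To gain in these iterations as
well, we separate a part of the exponential moment that evolves like
an erasure probability.

\begin{definition}
A random variable $X\ge0$ has \emph{type} $(x,w)$, where $0\le x\le1$
and $w\ge0$, if $E[X]\le x+w$ and $E[(X-1)^+]\le w$.
\end{definition}

A type is inherited by smaller nonnegative variables, and a mixture
has the average of the types of its components. By~\eqref{AB},
$e^{-L}$ has type $(\epsilon,D-\epsilon)$.

\begin{lemma}\label{types}
Let $X_1,\ldots,X_j$ be independent, with types $(x_i,w_i)$. Then
$\max_iX_i$ has type $\bigl(1-\prod_i(1-x_i),\sum_iw_i\bigr)$, and
$\prod_iX_i$ has type
$\bigl(\prod_ix_i,\prod_i(x_i+w_i)-\prod_ix_i\bigr)$.
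\end{lemma}
\begin{proof}
Let $U_i=\theta_i\min\{X_i,1\}$, where $\theta_i$ is the largest
number in $[0,1]$ with $E[U_i]\le x_i$, and let $V_i=X_i-U_i\ge0$.
Either $V_i=(X_i-1)^+$ or $E[U_i]=x_i$, and in both cases
$E[V_i]\le w_i$. Conversely, if $0\le X\le U+V$ with $0\le U\le1$,
$V\ge0$, $E[U]\le x$ and $E[V]\le w$, then $X$ has type $(x,w)$. For
the maximum, take $U=1-\prod_i(1-U_i)$ and $V=\sum_iV_i$. For the
product, take $U=\prod_iU_i$, and let $V$ be the sum of the other
terms in the expansion of $\prod_i(U_i+V_i)$. Independence gives the
required bounds on the expectations.
\end{proof}

The two lemmas combine into the following recursion.

\begin{theorem}\label{main1}
For a $(\lambda,\rho)$ ensemble on an MBIOS channel with $0<D<1$ and
$\epsilon=D/2+P_0$, let
\[
w_1=\rho'(1)(D-\epsilon),\qquad
x_1=\min\Bigl\{1-\rho(1-\epsilon),\ \sum_i\rho_i\psi_{i-1}(D)-w_1\Bigr\},
\]
and for $l\ge1$ let
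\begin{align*}
z_l&=D\lambda(x_l+w_l),\\
x_{l+1}&=1-\rho\bigl(1-\epsilon\lambda(x_l)\bigr),\\
w_{l+1}&=\rho'(1)\bigl(z_l-\epsilon\lambda(x_l)\bigr).
\end{align*}
Then $P_l^{MS}\le\Pr(M_l\le0)\le z_l$ for all $l\ge1$. If
$\rho'(1)>1$, then $z_l<\bar z_l$ for all $l\ge1$. On the BEC, $z_l$
equals the erasure probability $\Pr(M_l=0)$.
\end{theorem}
\begin{proof}
We have $x_1\ge0$ because $\psi_k(D)\ge kD/2\ge k(D-\epsilon)$.
By~\eqref{max} and Lemma~\ref{types}, $e^{-C_1}$ has type
$(1-\rho(1-\epsilon),w_1)$. By Lemma~\ref{first}, it then has type
$(x_1,w_1)$. If $e^{-C_l}$ has type $(x_l,w_l)$, Lemma~\ref{types}
shows that $e^{-M_l}$ has type
$(\epsilon\lambda(x_l),z_l-\epsilon\lambda(x_l))$, and hence that
$e^{-C_{l+1}}$ has type $(x_{l+1},w_{l+1})$. Thus
$\Pr(M_l\le0)\le E[e^{-M_l}]\le z_l$ for all $l\ge1$.

If $\rho'(1)>1$, then $x_1+w_1<\rho'(1)D$. Moreover,
$x_{l+1}+w_{l+1}\le\rho'(1)z_l$, since $1-\rho(1-x)\le\rho'(1)x$. As
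$\lambda$ is strictly increasing, $z_l<\bar z_l$ follows by induction.

On the BEC, $\epsilon=D$ and all $w_l$ vanish. Here
$E[e^{-C_1}]=1-\rho(1-D)$, so Lemma~\ref{first} gives
$x_1=1-\rho(1-D)$. The recursion is then the DE equation of the BEC.
\end{proof}

For regular ensembles we obtain a test that involves only $D$.

\begin{corollary}\label{regular}
If $kD_0\,\psi_k(D_0)^{d-1}<1$, then MS decoding of the
$(d+1,k+1)$-regular ensemble succeeds on every MBIOS channel with
$D\le D_0$.
\end{corollary}
\begin{proof}
Use Lemma~\ref{first} in~\eqref{success} with $s=1$.
\end{proof}

Since $\psi_k(1/k)<1$ for $k\ge2$, this range is strictly larger than
$D<1/k$ for all $d,k\ge2$. Some admissible values of $D_0$, which can
be checked by substitution, are as follows.
\begin{center}
\begin{tabular}{l|cccc}
Ensemble&$(3,6)$&$(4,8)$&$(5,10)$&$(10,20)$\\\hline
Union bound, $1/k$&0.200&0.143&0.111&0.053\\
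Corollary~\ref{regular}&0.240&0.189&0.157&0.086
\end{tabular}
\end{center}

Corollary~\ref{regular} never reaches $kD=2$. To go further we let the
exponent $s$ be small. Define
\[
N(u)\triangleq\Pr(C_1<-u),\qquad
\mu\triangleq\int e^{-u}\rho(S(u))\,du,\qquad
\nu\triangleq2\int\sinh(u)N(u)\,du.
\]

\begin{lemma}\label{tilt}
For $0<s\le1$,
\begin{equation}\label{quad}
E[e^{-sC_1}]\le1-s\mu+2s\int\sinh(su)N(u)\,du\le1-s\mu+s^2\nu.
\end{equation}
Moreover, $\mu\ge\rho(1-D)$ and $\nu\le\rho'(1)(D-\epsilon)$.
\end{lemma}
\begin{proof}
The check node rule gives $\Pr(C_1>u)=\rho(S(u))+N(u)$ and, by
convexity of $\rho$,
\begin{equation}\label{N}
N=\tfrac12\bigl[\rho(T)-\rho(S)\bigr]\le\rho'(T)B.
\end{equation}
Inequality~\eqref{quad} follows from~\eqref{tails},
$e^{-su}\ge e^{-u}$ and $\sinh(su)\le s\sinh u$. By~\eqref{AB},
\[
\int e^{-u}S\,du\ge\int e^{-u}A\,du-\int e^uB\,du=1-D,
\]
so Jensen's inequality gives the bound on $\mu$. The bound on $\nu$
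follows from~\eqref{N}, \eqref{AB} and $2\sinh u\le e^u$.
\end{proof}

\begin{theorem}\label{main2}
For a $(\lambda,\rho)$ ensemble on an MBIOS channel and any
$s\in(0,1]$, let
\[
y_1=1-s\rho(1-D)+s^2\rho'(1)(D/2-P_0),\qquad
y_{l+1}=\rho'(1)D^s\lambda(y_l).
\]
Then $P_l^{MS}\le D^s\lambda(y_l)$ for all $l\ge1$.
\end{theorem}
\begin{proof}
By Lemma~\ref{tilt}, \eqref{add} and induction,
$E[e^{-sC_l}]\le y_l$. The claim follows from~\eqref{add}.
\end{proof}

Notice that $y_1<1$ for small $s$, however large $\rho'(1)D$ is. This
relies on the signs in the MS rule. The test
of~\cite{HaEv11} (Theorem~2 of the arXiv version)
is~\eqref{success} with $C_1$ replaced by the minimum of $k$ channel
messages, $D^s$ replaced by $E[e^{-sL}]$, and any $s\ge0$ allowed. For
large $k$ it cannot cover all channels with $kD\le14$, whatever $d$
is. Indeed, let $|L|$ take each integer value
$1\le j<\lceil\ln k\rceil$ with probability $10/k$, and the value
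$\lceil\ln k\rceil$ otherwise. Then $1<kD<14$. The minimum is at most
$-1$ with probability at least $0.69$, and it is at least $j\ge2$ with
probability at most $e^{-10(j-1)}$. Its mean is thus negative, so its
exponential moment is at least $1$ for every $s\ge0$, while
$kE[e^{-sL}]\ge kD>1$.

\section{Min-Sum Worst-Case Threshold Analysis}
\label{threshold}

Throughout this section the ensemble is $(d+1,k+1)$-regular with
$2\le d\le k$.

\begin{definition}
Let $D^*$ be the supremum of the numbers $D_0$ such that MS decoding
succeeds on every MBIOS channel with $D\le D_0$. Let $P^*$ be the
supremum of the numbers $p$ such that it succeeds on every MBIOS
channel with $P_0\le p$.
\end{definition}

Since $2P_0\le D$, and since MS and SP decoding coincide on the BEC,
\begin{equation}\label{chain}
2P^*\le D^*\le\eb=\inf_{0<x\le1}\frac{x}{(1-(1-x)^k)^d}.
\end{equation}
Both of our bounds on $D^*$ are governed by the function
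\[
J(t)\triangleq e^{-2t}\Bigl(\frac t{\ln t}\Bigr)^2.
\]
For the lower bound we sharpen Lemma~\ref{tilt}, by showing that $\nu$
can be large only if $\mu$ is large as well.

\begin{lemma}\label{achieve}
There are absolute constants $t_1,c_1>0$ such that, if $t\ge t_1$,
$k\ge4t^2$ and $D\le t/k$, then $E[e^{-sC_1}]\le1-c_1J(t)$ for some
$s\in(0,1]$.
\end{lemma}
\begin{proof}
For large $t_1$ we have $D\le1/4$ and $kD^2\le1/4$, so
$\mu\ge(1-D)^k\ge e^{-t-1}$. Fix $0<u\le1/2$ and let $a=1-T(u)$. Using
$1-\tanh h=e^{-h}\sech h$ and $1-\tanh u\ge1/2$, we have at the point
$u$
\[
0\le T-S=E\bigl[e^{-|L|}\sech|L|;|L|>u\bigr]
\le e^{-u}(D-a\sech u)\le e^{-u}D-\frac a2.
\]
In particular $a\le2D$, so $T(1/2)\ge1/2$. Furthermore,
\[
S^2\ge T(2S-T)=T\bigl(1-a-2(T-S)\bigr)\ge T(1-2e^{-u}D).
\]
Since $e^{-u}\le1-u/2$, it follows that $T^k\le S^{2k}e^{2t-tu+1}$. As
$S$ is nonincreasing, we also have
$\mu\ge(1-e^{-u})S(u)^k\ge uS(u)^k/2$. Therefore
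\begin{equation}\label{Tk}
T(u)^k\le4e\,\mu^2e^{2t}\,\frac{e^{-tu}}{u^2},\qquad0<u\le\tfrac12.
\end{equation}

Let $\delta=2\ln t/t$, which is less than $1/2$, and split the
integral defining $\nu$ at $\delta$ and $1/2$. On the first two
intervals we use $\sinh u\le2u$ and $2N\le T^k\le1$. On the third we
use $N\le2kT(1/2)^kB$, which follows from~\eqref{N}, together
with~\eqref{AB}. With~\eqref{Tk}, this gives
\begin{align*}
2\int_0^\delta\sinh(u)N\,du&\le\delta^2\le e^2\mu^2e^{2t}\delta^2,\\
2\int_\delta^{1/2}\sinh(u)N\,du
 &\le8e\,\mu^2e^{2t}\,\frac{e^{-t\delta}}{t\delta}
 \le8e\,\mu^2e^{2t}\,t^{-2},\\
2\int_{1/2}^\infty\sinh(u)N\,du
 &\le kD\,T(1/2)^k\le16e\,\mu^2e^{2t}\,te^{-t/2}.
\end{align*}
Hence $\nu\le c\mu^2/J(t)$ for an absolute constant $c$. Take
$s=\min\{1,J(t)/(2c\mu)\}$ in~\eqref{quad}. If $s<1$, the resulting
bound is at most $1-J(t)/(4c)$. If $s=1$, it is at most $1-\mu/2$, and
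$\mu\ge e^{-t-1}\ge J(t)$ for large $t$.
\end{proof}

An upper bound on $D^*$ has to control every iteration, although the
MS rule is not monotone. The next lemma reduces this task to the first
iteration. If that iteration produces enough ties, almost all check
nodes then send zero, and the decoder returns close to its initial
state. Trapping of quantized MS decoders has been studied numerically
in~\cite{NgSaDuDe14}.

\begin{lemma}\label{reset}
Let $n\ge1$ be a real number. If $\Pr(L<\infty)\le n/k$ and
\[
Q\triangleq k\Pr(M_1=0)\ge1+2\ln(dn),
\]
then MS decoding fails.
\end{lemma}
\begin{proof}
Let $\eta_l=\Pr(C_l\ne0)$. Consider the tree that produces $M_{l+1}$,
and repeat the computation with the same channel messages but with all
copies of $C_l$ replaced by zero. The root then produces a variable
distributed as $M_1$.

A variable node with $L=\infty$ sends $\infty$ in both computations.
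Thus each copy of $M_l$ changes with probability at most
$(n/k)d\eta_l$. Each copy of $C_{l+1}$ then changes with probability
at most $nd\eta_l$, and the root message with probability at most
$(n/k)\,d\cdot nd\eta_l$. Therefore
\begin{equation}\label{ties}
k\Pr(M_{l+1}=0)\ge Q-(dn)^2\eta_l.
\end{equation}
A check node sends zero whenever one of its inputs is zero, so
$\eta_{l+2}\le\exp(-Q+(dn)^2\eta_l)$. Since $\eta_0=0$, induction
gives $\eta_l\le(dn)^{-2}$ for all even $l$. By~\eqref{ties},
$P_{l+1}^{MS}\ge(Q-1)/(2k)>0$ for all even $l$.
\end{proof}

We now construct a channel with many ties. Most of its Bhattacharyya
parameter comes from very weak outputs, which make most check nodes
send a nearly fair sign.

\begin{lemma}\label{bad}
There are absolute constants $t_2,c_2>0$ with the following property.
Suppose that $t\ge t_2$, that $n$ is a real number with $d\le n\le k$,
and that $\kappa=d/\ln n$ satisfies
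\[
e^{3t/2}\le\kappa\le c_2/J(t).
\]
Then MS decoding fails on some MBIOS channel with $D\le(t+3)/k$.
\end{lemma}
\begin{proof}
All estimates below hold once $t_2$ is large enough. The hypotheses
give $n/\ln n\ge e^{3t/2}$, so $n$ is large and
$k\ge n\ge d\ge e^{3t/2}$. Choose an even integer $q$ with
$2t/\ln t\le q\le3t/\ln t$, let $b=\lceil\ln n\rceil$, and let
\[
|L|=\begin{cases}
1/q&\text{with probability }t/k,\\
j&\text{with probability }1/k,\text{ for each }j=1,\ldots,b-1,\\
b&\text{with probability }n/(2k),\\
\infty&\text{otherwise.}
\end{cases}
\]
Since $t+b\le n/2$, we have $\Pr(L<\infty)\le n/k\le1$. Moreover,
$kD\le t+2\sum_{j\ge1}e^{-j}+ne^{-b}\le t+3$. It remains to bound $Q$
from below.

Call a message $C_1$ \emph{small} if $|C_1|=1/q$, and \emph{large}
otherwise. It is large with probability
$\pi=(1-t/k)^k\in[e^{-t-1},e^{-t}]$, and
\begin{equation}\label{large}
\Pr(|C_1|\ge j)\le e^{-t-j+1}\quad(1\le j\le b),\qquad
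\Pr(C_1=\infty)\le e^{-n/2}.
\end{equation}
Given that it is small, its sign has mean
$\beta=(S(0)^k-S(1/q)^k)/(1-\pi)$. As $S(0)\le1-(t/k)(1-1/q)$, we have
\[
0\le\beta\le2e^{-t+t/q}\le2e^{-t}\sqrt t\le2\sqrt{J(t)}.
\]

Among the $d$ check messages that enter $M_1$, let $r$ be the number
of small ones, and let $Z$ be the sum of the magnitudes of the finite
large ones. Since $d\pi\ge e^{t/2-1}$, the number $r$ is even with
probability at least $\frac12(1-(1-2\pi)^d)\ge0.45$. By~\eqref{large},
$E[Z]\le2de^{-t}$, so $\Pr(Z>20de^{-t})\le0.1$. Some message is
infinite with probability at most $de^{-n/2}\le0.1$. Hence, with
probability at least $1/4$, all $d$ messages are finite, $r$ is even,
and $Z\le20de^{-t}$. On this event $r\ge d-Z\ge d/2$.

Condition on the positions and values of the large messages in such an
outcome, and on the channel message of the root being $b$. The latter
event is independent of the check messages and has probability at
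least $n/(4k)$. Then $M_1=0$ exactly when the $r$ independent signs of
the small messages sum to $-m$, where $m/q$ is $b$ plus the sum of the
large messages. The integer $m$ is even. Since
$b\le2d/\kappa\le2de^{-t}$, we have
\[
\frac{|m|}r\le\frac{3t}{\ln t}\cdot\frac{22de^{-t}}{d/2}
=132\sqrt{J(t)}<1.
\]
Thus $i=(r-m)/2$ is an integer with $0<i<r$, and we need exactly $i$
positive signs. Let $H$ and $\mathrm{KL}$ denote binary entropy and
relative entropy in nats, and let $p=(1+\beta)/2$. By the standard
bound $\binom ri\ge(2r)^{-1/2}e^{rH(i/r)}$
\cite[Ch.~10, Lemma~7]{MaSl77}, the conditional probability of a tie
is at least $(2r)^{-1/2}e^{-r\mathrm{KL}(i/r\|p)}$. Here
\[
\mathrm{KL}(i/r\|p)\le\frac{(i/r-p)^2}{p(1-p)}
=\frac{(m/r+\beta)^2}{1-\beta^2}\le2\cdot134^2J(t).
\]
Take $c_2=1/(8\cdot134^2)$. As $r\le d=\kappa\ln n\le n$, the
conditional probability is at least $2^{-1/2}n^{-3/4}$. Consequently,
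\[
Q\ge\frac n4\cdot\frac14\cdot2^{-1/2}n^{-3/4}
\ge1+4\ln n\ge1+2\ln(dn),
\]
and Lemma~\ref{reset} completes the proof.
\end{proof}

The conditions in Lemmas~\ref{achieve} and~\ref{bad} match up to a
constant factor in $J(t)$, which is an additive constant in $t$. This
gives our main result.

\begin{theorem}\label{main3}
Consider MS decoding of the $(d+1,k+1)$-regular ensembles with
$2\le d\le k$.
\begin{enumerate}
\item[(a)] There is an absolute constant $c_0$ such that, for all such
$d$ and $k$, with $K=\max\{16,d/\ln k\}$,
\[
\Bigl|kD^*-\bigl(\tfrac12\ln K+\ln\ln K-\ln\ln\ln K\bigr)\Bigr|\le c_0.
\]
\item[(b)] Along any sequence with $d\to\infty$, we have
$\liminf kD^*\ge2$. If also $d/\ln k\to0$, then $kD^*\to2$.
\end{enumerate}
\end{theorem}
\begin{proof}
Write $\Phi(K)=\frac12\ln K+\ln\ln K-\ln\ln\ln K$. This function is
continuous and positive on $[16,\infty)$, and for each fixed real $a$,
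\begin{equation}\label{limit}
\lim_{K\to\infty}K\,J(\Phi(K)+a)=e^{-2a}/4.
\end{equation}

For the lower bound in (a), fix $a$ with $c_1e^{2a}/4>2$, and let
$t=\Phi(K)-a$. If $K$ exceeds a suitable absolute constant, then
$K=d/\ln k$, $t\ge t_1$, $k\ge K\ln2\ge4t^2$, and $c_1KJ(t)>2$
by~\eqref{limit}. The last inequality implies $(d-1)c_1J(t)>\ln k$. By
Lemma~\ref{achieve}, condition~\eqref{success} holds on every channel
with $D\le t/k$, so $kD^*\ge\Phi(K)-a$. For smaller $K$, the value
$\Phi(K)$ is bounded and there is nothing to prove.

For the upper bound in (a), fix $a$ with $e^{-2a}/4<c_2$.
By~\eqref{limit}, there is an absolute constant $K_0>16$ such that,
for all $\kappa\ge K_0$, the number $t=\Phi(\kappa)+a$ satisfies
$t\ge t_2$ and $e^{3t/2}\le\kappa\le c_2/J(t)$. If $d/\ln d\ge K_0$,
take $n=\min\{k,e^{d/K_0}\}$. Then $d\le n\le k$ and
$d/\ln n=\max\{K,K_0\}$, so Lemma~\ref{bad} gives
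\[
kD^*\le\Phi(\max\{K,K_0\})+a+3\le\Phi(K)+\Phi(K_0)+a+3.
\]
If $d/\ln d<K_0$, then $d$ is bounded by an absolute constant, and the
choice $x=1/k$ in~\eqref{chain} gives $kD^*\le(1-1/e)^{-d}$. This
proves (a).

For (b), fix $0<t<2$. Since $k\ge d\to\infty$, we have
$\psi_k(t/k)\to1-e^{-t/2}(1-t/2)<1$. Hence $t\psi_k(t/k)^{d-1}\to0$,
and Corollary~\ref{regular} gives $kD^*\ge t$ eventually.

Finally, suppose that $d/\ln k\to0$. Fix $0<\eta<1/2$, and then fix
$h>0$ so large that
\[
\tfrac12\bigl(1-\exp(-2(1+\eta)e^{-h})\bigr)\ge(1+\eta/2)e^{-h}.
\]
Consider the channel with
\[
\Pr(L=\pm h)=\frac{(1+\eta)e^{\pm h}}k,\qquad
\Pr(L=\pm dh)=\frac{\eta e^{\pm dh}}k,
\]
and $L=\infty$ otherwise. With $n=e^{dh}$, we eventually have
$\Pr(L<\infty)\le n/k\le1$. The distribution satisfies~\eqref{sym},
and $kD=2+4\eta$. It is a mixture in which the uniform distribution on
$\{\pm h\}$ has weight $2(1+\eta)e^{-h}/k$. If at least one input of a
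check node comes from this component, the output is uniform on
$\{\pm h\}$. Thus $\Pr(C_1=-h)\ge(1+\eta/2)e^{-h}$, and
\[
Q\ge k\Pr(L=dh)\Pr(C_1=-h)^d\ge\eta(1+\eta/2)^d.
\]
This eventually exceeds $1+2\ln d+2dh$. By Lemma~\ref{reset},
$\limsup kD^*\le2+4\eta$, and $\eta$ is arbitrary.
\end{proof}

Part (b) shows that the limit $kD=2$ of Corollary~\ref{regular} cannot
be raised when the check degree is very large. At a fixed design rate,
on the other hand, $kD^*$ is unbounded. In this case we can compare MS
with SP decoding, and we can also replace the assumption on $D$ by the
weaker assumption on $2P_0$.

\begin{corollary}\label{half}
Let $d\to\infty$ with $k\ge d$ and $\ln\ln k=o(\ln d)$, as is the case
at any fixed design rate in $(0,1)$. Then
\[
2P^*\sim D^*\sim\frac{\ln d}{2k}\sim\frac{\eb}2.
\]
\end{corollary}
\begin{proof}
Here $\ln K\sim\ln d$, so $kD^*\sim\frac12\ln d$ by
Theorem~\ref{main3}. In the rest of the proof, $0<\eta<1/2$ is fixed
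and $d$ is large.

The choice $kx=\ln d+\ln\ln d$ in~\eqref{chain} gives
$k\eb\le(1+o(1))\ln d$. The ratio in~\eqref{chain} is always at least
$x$. If $kx\le(1-\eta)\ln d$, then $(1-x)^k\ge d^{\eta-1}/e$, so its
denominator is at most
\[
kx\exp\bigl(-(d-1)d^{\eta-1}/e\bigr)\le kx/\ln d.
\]
Thus $k\eb\ge(1-\eta)\ln d$, which proves $k\eb\sim\ln d$.

Since $2P^*\le D^*$, it remains to show that decoding succeeds
whenever $2P_0\le t/k$, where $t=(\frac12-\eta)\ln d$. For $0<u<1$,
\[
2P_0\ge(1-\tanh u)(1-T(u))+T(u)-S(u)\ge(1-u)(1-S(u)).
\]
Taking $u=1/t$ gives $S(1/t)\ge1-(t+2)/k$. Hence
$S(1/t)^k\ge e^{-t-3}$ and $\mu\ge\mu_0\triangleq e^{-t-3}/(2t)$.
By~\eqref{sym} and~\eqref{N}, $N(u)\le\min\{1,ke^{-2u}\}$. For
$s\le1/\ln k$, we use $\sinh(su)\le sue^{su}$ and split the integral
at $\ln k$ to get
\[
\int\sinh(su)N(u)\,du\le s\Bigl(\frac e2\ln^2k+\ln k+1\Bigr)
\le2s\ln^2k.
\]
With $s=\mu_0/(8\ln^2k)$, the first inequality in~\eqref{quad} yields
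\[
E[e^{-sC_1}]\le1-\frac{\mu_0^2}{16\ln^2k}=1-d^{-1+2\eta-o(1)},
\]
uniformly over the channels considered. As $\ln k=d^{o(1)}$,
condition~\eqref{success} holds for large $d$.
\end{proof}

This corollary should be compared with the two SP results quoted in
Section~\ref{intro}. By~\cite{KhMc02}, the SP counterpart of $D^*$
equals $\eb$. For these ensembles, the worst-case price of using MS
decoding is therefore asymptotically a factor of two in $D$.
By~\cite[Sec.~4]{HsAn06}, the condition $2P_0\le\eb$ is necessary for
SP decoding to succeed. Corollary~\ref{half} shows that, up to a
factor $2+o(1)$, the same condition is sufficient, even for MS
decoding.

\section{Conclusion}
\label{conclusion}

We have replaced the union bound recursion for MS decoding of
irregular LDPC ensembles by a tighter one, which reduces to DE on the
BEC. For regular ensembles with $2\le d\le k$, we have determined the
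normalized worst-case threshold $kD^*$ up to an additive absolute
constant. The lower bound comes from an exponential moment of the
first check node message. The upper bound comes from channels on which
ties return the decoder close to its initial state every two
iterations. As the degrees grow at a fixed design rate, $D^*$ exceeds
the union bound guarantee by a factor asymptotic to $\frac12\ln d$,
and it is asymptotically half the BEC threshold.

We have not optimized the constant in Theorem~\ref{main3}(a), and at
small degrees the explicit guarantees are those of
Section~\ref{bounds}. The exact value of $D^*$ for a fixed ensemble,
such as the $(3,6)$ ensemble, is not determined here.

\end{document}
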